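# Leading Cruise Control with a Periodic Ripple: One Vehicle Can Stabilize Arbitrarily Many Identical Drivers Just Beyond a Nondegenerate Onset of String Instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Leading Cruise Control, a connected and autonomous vehicle (CAV) regulates the human drivers behind it. When these drivers are string unstable, no controller holds them near constant speed with a gain independent of their number. We prove that this obstruction can be avoided if the CAV drives with a small periodic speed ripple. The result concerns identical drivers with a smooth, delay-free nonlinear car-following law, slightly beyond the string stability threshold. It requires nonzero curvature of the equilibrium spacing–speed relation and one explicit inequality, which holds automatically when instability first appears at an interior speed. The followers then admit a traveling wave with the prescribed mean speed, and this wave is locally nonlinearly string stable, uniformly in the number of followers. Persistent disturbances of size $\delta$ at every vehicle cause errors $O(n\delta)$ at follower $n$, for $n$ up to order $1/\delta$. Near their onset of instability, the result covers the optimal velocity–follow-the-leader model and, under a mild parameter condition, the intelligent driver model.

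## I. Introduction

Mixed traffic control aims to regulate many human-driven vehicles (HDVs) with few CAVs. Experiments and theory show that one CAV can stabilize a ring road [2]–[4]. Wang, Zheng, Chen, Xu and Li [1] carried this idea to the open road through Leading Cruise Control (LCC). They proved that the linearized followers are generically controllable, however many there are, and they studied head-to-tail string stability for short strings. They also stressed that a perturbation attenuated by the CAV may grow again behind it.

This leaves the question of how many string-unstable drivers one CAV can lead. Analyses around uniform flow give a bounded number, or equivalently a minimum penetration rate [3], [5], [6]. In particular, Molnar et al. [5] conclude that string stability is unattainable as the penetration rate tends to zero. We show that the conclusion depends on the motion being stabilized. A leader can keep the same mean speed and impose a small periodic wave, about which the same drivers are string stable.

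Several earlier ideas lead in this direction. Korteweg–de Vries (KdV) approximations of car-following models were derived formally in [7], [8], and their cnoidal waves were studied asymptotically and numerically in [9]. Stop-and-go waves were constructed rigorously in [10]. Tomer et al. [11] proposed, from simulations, inducing stable periodic states to raise the flux. Stabilization by oscillation is the principle of vibrational control [12].

The closest mathematics concerns the KdV/Kuramoto–Sivashinsky equation of thin films. Bar and Nepomnyashchy [13] found stable periodic waves by a formal expansion. Johnson, Noble, Rodrigues and Zumbrun [14] justified the expansion, Barker [15] verified its stability condition with computer assistance, and nonlinear stability was treated by phase modulation in [16]. We take from these works the wave selection principle, the division of the spectrum into three regimes, the relaxation structure near the origin, and the use of phase modulation. Our existence proof follows the multiplier approach to lattice waves; see [17]. These results do not apply directly to traffic, where the evolution is a nonlocal map from each vehicle's trajectory to the next. The proof below uses no computer calculation.

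Our contributions are as follows.

- For every string-unstable law, we show that no CAV input bounds the deviations from uniform flow with a gain independent of the string length (Proposition 1).
- For identical drivers slightly beyond a threshold satisfying condition (4), we construct a small ripple that is locally nonlinearly string stable for all string lengths at once (Theorem 1). To our knowledge, this is the first proof that one vehicle can make an unbounded number of string-unstable drivers string stable.
- Under the same hypotheses, small persistent disturbances accumulate at most linearly, over a number of followers inversely proportional to their size. We verify the hypotheses near onset for two standard driver models (Corollary 1).

Section II gives the model and the main result. Section III constructs the ripple, and Section IV proves its string stability and treats the examples. Section V concludes.

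## II. Theoretical Modeling Framework

We consider the free-driving LCC system of [1] without linearizing it. The CAV has index $0$ and its followers have indices $i\ge1$. Throughout, $j=\sqrt{-1}$, and $C,c$ denote positive constants that may change between lines.

### A. Nonlinear Dynamics of HDVs

With position $p_i$, velocity $v_i$ and spacing $s_i=p_{i-1}-p_i$, the followers obey

$$\dot v_i=F(s_i,\dot s_i,v_i)+w_i(t),\tag{1}$$

where $w_i$ is a disturbance. The law $F$ is $C^\infty$ near an equilibrium $(s^*,0,v^*)$. Both depend smoothly on a finite-dimensional parameter $\mu$, which may include $v^*$.

As in [1], put $\alpha_1=F_s$, $\alpha_2=F_{\dot s}-F_v$ and $\alpha_3=F_{\dot s}$ at the equilibrium. We assume $\alpha_1>0$ and $\alpha_2>\alpha_3\ge0$. The local transfer function is $G=\varphi/\gamma$, with $\varphi(s)=\alpha_3s+\alpha_1$ and $\gamma(s)=s^2+\alpha_2s+\alpha_1$. It satisfies

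$$1-|G(j\omega)|^2=\frac{\omega^2(\omega^2-\Omega)}{|\gamma(j\omega)|^2},\qquad \Omega=2\alpha_1+\alpha_3^2-\alpha_2^2.\tag{2}$$

Thus the drivers are string unstable exactly when $\Omega>0$.

The equilibria form a curve $s=S(v)$ with slope $h=(\alpha_2-\alpha_3)/\alpha_1$. Let $h_v$ and $\Omega_v$ be the derivatives of $h$ and $\Omega$ along this curve. When $h_v\neq0$, define

$$d=\frac{h^2}{6}\Big(h+\frac{3\alpha_3}{\alpha_1}\Big),\qquad \sigma=-\frac{d\,\Omega_v}{h_v}.$$

### B. Steady Leading

We first consider regulation to the equilibrium. Write $\tilde s_i=s_i-s^*$ and $\tilde v_i=v_i-v^*$, and set $\tilde s_0=0$.

**Proposition 1.** *Let $\Omega>0$ and $w_i\equiv0$. There is $c>0$ with the following property. Suppose that the string starts at equilibrium, except that $\tilde v_n(0)=\delta\in(0,1]$ for one $n\geq1$. Then every motion of the CAV gives*

$$M:=\max_{0\le i\le 2n}\ \sup_{t\ge0}\big(|\tilde s_i|+|\tilde v_i|\big)\ \ge\ c\,\delta\min\{e^{cn},\delta^{-c}\}.$$

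*Proof.* We may assume that $M$ is small. Choose a closed disc $D$ in the open right half-plane whose interior contains discs $D_\pm$ with $|G|^{\pm1}\ge e^{c}$ on $D_\pm$. On $D$, the Laplace transforms of the velocity errors satisfy $|\widetilde V_i|\le CM$ and

$$\widetilde V_i=G\widetilde V_{i-1}+\mathbf 1_{i=n}\,\delta s/\gamma+O(M^2).$$

Put $\eta=e^{-cn}+M$. Solving backward from $2n$ gives $|\widetilde V_n|\le CM\eta$ on $D_+$. Solving forward from $0$ gives $|\widetilde V_n-\delta s/\gamma|\le CM\eta$ on $D_-$. Both functions are $O(M)$ on $D$, because $\delta\le M$. By the two-constants theorem, both are $O(M\eta^\varkappa)$ at the center of $D$, for a fixed $\varkappa>0$. Hence $\delta\le CM(e^{-cn}+M)^\varkappa$, which implies the claim. ∎

The proposition covers all inputs, including nonlinear feedback from every follower.

### C. Ripple Leading

Let $(\bar p_i)_{i\ge0}$ be an undisturbed solution of (1), and put $e_i=p_i-\bar p_i$. Let $Y^l$ denote either the Sobolev space $H^l$ or the uniformly local space $H^l_{\rm ul}$, with norm $\sup_t\|f\|_{H^l(t,t+1)}$. Either $Y^2$ norm bounds position and velocity errors uniformly in time. On $t\ge0$, we measure the perturbations by

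$$\delta_0=\|e_0\|_{Y^2},\qquad \delta_i=|e_i(0)|+|\dot e_i(0)|+\|w_i\|_{Y^0}\quad(i\ge1).$$

**Definition 1** (String stability; cf. [18]). Take $Y^l=H^l$. The motion $(\bar p_i)$ is *string stable* if there are $C,c>0$, independent of $n$, such that $\sum_{i=0}^n\delta_i\le c$ implies that vehicles $1,\dots,n$ have solutions for all $t\geq0$ and

$$\max_{i\le n}\|e_i\|_{H^2}\le C\sum_{i=0}^n\delta_i.$$

**Definition 2** (Ripple). A *ripple* with mean speed $v^*$ is an undisturbed solution

$$\bar p_i(t)=P(t-i\tau)-i\ell,\qquad \dot P=v^*+U,\tag{3}$$

where $U\not\equiv0$ is $T$-periodic with zero mean.

Our main result is as follows.

**Theorem 1.** *Suppose that, at $\mu=\mu_0$,*

$$\Omega=0,\qquad h_v\neq0,\qquad \sigma<5/12.\tag{4}$$

*For every $\mu$ sufficiently close to $\mu_0$ with $\Omega>0$, there is a ripple with mean speed $v^*$, amplitude $O(\Omega)$, period of order $\Omega^{-1/2}$ and mean spacing $s^*+O(\Omega^2)$, for which the following statements hold.*

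1. *The ripple is string stable.*
2. *Take $Y^l=H^l_{\rm ul}$, $n\ge1$ and $\delta=\max_{i\le n}\delta_i$. If $n\delta\le c$, then $\|e_n\|_{H^2_{\rm ul}}\le Cn\delta$.*

*The constants in 1) and 2) may depend on $\mu$, but not on $n$.*

**Remark 1.** The CAV needs the driver model, but it needs no measurements of its followers and no knowledge of their number. In the car-following LCC system of [1], it suffices to use the periodic extra input $\hat u=\gamma(\partial_t)[P(t)-v^*t]$. Then $e_0$ is the head vehicle's position error filtered by $G$, plus a decaying transient. Statement 2) also covers small differences between drivers, which can be placed in $w_i$.

## III. Construction of the Ripple

The ripple is close to a rescaled cnoidal wave. We first select a cnoidal wave whose modes will all be damped, and then continue it to an exact solution of (1).

### A. Selection of a Cnoidal Wave

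For $m\in(0,1)$, put $m_1=1-m$, $b=\sqrt{m_1}$, $X=\operatorname{dn}^2(x|m)$ and $R(E)=E(E-m_1)(E-1)$. The function $X$ is even, has period $2K$, and decreases from $1$ to $m_1$ on $[0,K]$. It satisfies

$$X'^2=-4R(X),\qquad X''=-2R'(X),\qquad X(x+K)=m_1/X(x).\tag{5}$$

Let $\langle\cdot\rangle$ denote the average over a period, and put $\nu=\langle X\rangle$. The last identity gives $\nu>b$. Define

$$u_0=2(\nu-X),\qquad\theta_0=4(1+m_1)-12\nu,\qquad g_0=3\langle u_0^2\rangle.$$

Then $u_0''-3u_0^2-\theta_0u_0+g_0=0$ and $6u_0+\theta_0=-2R''(X)$. Put

$$\mathcal H=\partial_x^2-6u_0-\theta_0,\qquad \mathcal L_0=\mathcal H\partial_x.$$

For $|\xi|\le\pi/(2K)$, let $H^l_\xi$ consist of the functions $e^{j\xi x}f$ with $f$ a $2K$-periodic $H^l$ function. When $\xi$ varies, we identify such a function with $f$.

We use the following theorem of Bottman and Deconinck [19]: if $\partial_x\mathcal Hf=\lambda f$ has a nonzero bounded solution, then $\lambda$ is purely imaginary. We also use the classical squared eigenfunctions. For $E\notin[m_1,1]$, set $y=E-X$ and

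$$\phi_E=y\exp\Big(2jW\int_0^x\frac{dx}{y}\Big).$$

Differentiation using (5) gives

$$(\mathcal L_0+8jW)\phi_E=8jW\,\frac{R(E)-W^2}{y^3}\,\phi_E.\tag{6}$$

**Lemma 1.** *Consider $\mathcal L_0$ on $H^2_\xi$.*

1. *Zero is an eigenvalue only if $\xi=0$. Each nonzero eigenvalue is algebraically simple and equals $-8jW$ with $W$ real. Its eigenfunction is $\phi_E$ for some $E\in(0,m_1)\cup(1,\infty)$ with $R(E)=W^2$.*
2. *For small $\xi\ne0$, there are exactly three eigenvalues near zero. They have the form $j\xi\beta_l(\xi)$, where the $\beta_l$ are real analytic and the $\beta_l(0)$ are distinct.*

*Proof.* Since $\mathcal Hu_0'=0$, both Floquet multipliers of $\mathcal H$ equal one. Hence $\mathcal L_0\phi=0$ with $\xi\ne0$ forces $\phi'=0$, and then $\phi=0$.

A nonzero eigenvalue is imaginary by [19]. Write it as $-8jW$, where by conjugation we may take $W>0$. Each root of $R(E)=W^2$ gives a solution $\phi_E$ with multiplier $e^{j\Theta}$, where $\Theta=4KW\langle1/y\rangle$. One root $E_3$ exceeds one.

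*Case 1: the other roots are nonreal.* Their multipliers lie on opposite sides of the unit circle. The bounded solutions are therefore the multiples of $\phi_{E_3}$.

*Case 2: the other roots satisfy $0<E_1\le E_2<m_1$.* Averaging $(y'/y)'=[4R(E)-2R'(E)y+2y^3]/y^2$ shows that, along a simple root,

$$\frac{d\Theta_l}{dW}=4K\,\frac{E_l-\nu}{R'(E_l)}.\tag{7}$$

As $W\downarrow0$, quadratic expansion of $X$ at its extrema gives $(\Theta_1,\Theta_2,\Theta_3)\to(0,-2\pi,2\pi)$. By (7) and the monotonicity of $1/y$ in $E$, we get $-2\pi<\Theta_2\le\Theta_1<0$ and $\Theta_3>2\pi$. Equality holds only if $E_1=E_2$. Moreover,

$$\frac{d(\Theta_3-\Theta_2)}{dW}=\frac{4K}{E_3-E_2}\Big[2-\frac{\nu-E_1}{E_2-E_1}-\frac{\nu-E_1}{E_3-E_1}\Big]<0.\tag{8}$$

The sign follows from the arithmetic–geometric mean inequality, since

$$(E_2-E_1)(E_3-E_1)=R'(E_1)\le(b-E_1)^2<(\nu-E_1)^2.$$

Thus $2\pi<\Theta_3-\Theta_1\le\Theta_3-\Theta_2<4\pi$, and distinct roots have distinct multipliers. At a double root, (6) shows that $\partial_E\phi_E$, taken at fixed $W$, is a third solution. It is unbounded because $\langle y^{-2}\rangle>0$.

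In both cases, each eigenspace is spanned by one $\phi_E$. The adjoint eigenfunction is $\phi_E'$, and $\langle\bar\phi_E\phi_E'\rangle=2jW(E-\nu)\ne0$. This proves algebraic simplicity.

For small $W$, (7) makes $\xi$ an odd analytic function of $W$ on each of the three branches. The three slopes at zero are nonzero. The first is negative, and the other two are positive and differ by (8), which also holds at $W=0$. Inverting these functions proves 2). ∎

The next lemma gives the sign that drives the stability proof. For a function $\phi$, write $I_l=\operatorname{Im}(\bar\phi^{(l)}\phi^{(l+1)})$.

**Lemma 2.** *If $\sigma<5/12$, there are $m\in(0,1)$ and $r_0>0$ such that*

$$\langle(r_0-6\sigma u_0)u_0'^2-u_0''^2\rangle=0,\tag{9}$$

*and the eigenfunctions of Lemma 1 satisfy*

$$\frac{\langle(r_0-6\sigma u_0)I_1-I_2\rangle}{\langle I_0\rangle}=\mathcal R(E),\tag{10}$$

*where $\mathcal R$ is continuous and strictly negative on $[0,m_1]\cup[1,\infty)$.*

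*Proof.* Let $\mathbb E f=\langle fX'^2\rangle/\langle X'^2\rangle$ and $\nu_1=\mathbb EX$. Under $\mathbb E$, the variable $Z=(X-m_1)/m$ has density proportional to $\sqrt{Z(1-Z)(m_1+mZ)}$ on $(0,1)$.

As $m\to0$, we have $\nu_1-\nu\to0$. As $m\to1$, we have $\nu\to0$ and $\nu_1\to4/7$. Since $\sigma<5/12$, we can choose $m$ with

$$3(1-\sigma)(\nu_1-\nu)=1.$$

Set $r_0=4-\theta_0=12\nu-4m_1>0$. Then

$$r_0+\theta_0+6(1-\sigma)u_0=4\,\frac{\nu_1-X}{\nu_1-\nu}.$$

Together with $\langle u_0''^2\rangle=-\langle(6u_0+\theta_0)u_0'^2\rangle$, this gives (9).

For $\phi_E$, direct differentiation gives $I_0=2Wy$ and $I_1=2WN$, where

$$N=X''+4\,\frac{R(E)-R(X)}{E-X}.$$

The eigenvalue equation gives $\langle I_2\rangle=-\langle(6u_0+\theta_0)I_1\rangle+8W(\langle X'^2\rangle+4R(E))$. Therefore

$$\mathcal R(E)=16\,\frac{Q(E)-R(E)}{E-\nu},\qquad Q(E)=\frac{\langle(\nu_1-X)N\rangle}{4(\nu_1-\nu)}-\frac{\langle X'^2\rangle}4.$$

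The polynomial $Q$ is a monic quadratic. Hence $Q-R=(m_1-E)(E-1)^2+Q_1(E)$, where $Q_1$ is affine and agrees with $Q$ at $m_1$ and $1$. Since $m_1<\nu<1$, it suffices to prove $Q(m_1)>0>Q(1)$.

Put $M_1=\mathbb EZ$, $M_2=\mathbb EZ^{-1}$ and $M_3=\mathbb E(1-Z)^{-1}$. At a zero of $R$, we have $N=X''+X'^2/y$. The two required inequalities thus become

$$2-M_1M_2>\nu_1-\nu>2-(1-M_1)M_3.\tag{11}$$

Integrating the derivatives of $Z^{1/2}[(1-Z)(m_1+mZ)]^{3/2}$ and $(1-Z)^{1/2}[Z(m_1+mZ)]^{3/2}$ over $(0,1)$ gives

$$7mM_1=m_1M_2+4(m-m_1),\qquad M_3=1+3m_1+7mM_1.\tag{12}$$

It follows that $(1-M_1)M_3-2=m_1(2-M_1M_2)+m(2M_1-1)$. The form of the density gives $M_1>1/2$, and $\nu_1>\nu$ by our choice of $m$. So the first inequality in (11) implies the second.

To prove the first, use $\langle X''\rangle=\langle(XX')'\rangle=0$ to obtain

$$3\langle X^2\rangle=2(1+m_1)\nu-m_1,\qquad M_2=\frac{5m\,[m_1+(1-2m_1)\nu]}{2(1-m_1+m_1^2)\nu-m_1(1+m_1)}.$$

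The function $\Sigma=X+m_1/X$ takes values in $[2b,1+m_1]$. By (5), $\langle\Sigma\rangle=2\nu$ and $\langle\Sigma^2\rangle=2\langle X^2\rangle+2m_1$. Averaging $(\Sigma-2b)(1+m_1-\Sigma)\ge0$ gives

$$\nu\ge\nu_*:=\frac{b(3+2b+3b^2)}{1+6b+b^2}.$$

Put $B=2+b+2b^2$. The fraction for $M_2$ has a positive denominator and is decreasing for $\nu\ge\nu_*$. Substituting $\nu_*$ and using (12), we obtain

$$M_2\le\frac{5(1+b+2b^2)}B,\qquad M_1\le\frac{8+12b+9b^2+6b^3}{7(1+b)B}.$$

Since $\nu_1=m_1+mM_1$, these bounds give

$$2-M_1M_2\ge\frac{(1-b)A_1}{7(1+b)B^2},\qquad \nu_1-\nu\le\frac{m(1-b)A_2}{7(1+b)B(1+6b+b^2)},$$

where $A_1=16+28b+25b^2+12b^3+4b^4$ and $A_2=8+26b+38b^2+26b^3+8b^4$. Finally, $mB\le2+b$ and

$$(1+6b)A_1-(2+b)A_2=64b+91b^2+72b^3+34b^4+16b^5>0.$$

This proves (11). ∎

### B. Existence of an Exact Traveling Wave

Assume (4), and fix $m,r_0$ from Lemma 2 with $\sigma=\sigma(\mu_0)$. Put $A=6d/h_v$ and $\kappa=1/(2\alpha_1^2d)$. We look for a ripple with

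$$x=\varepsilon t,\quad U=A\varepsilon^2u(x),\quad\tau=h-d\varepsilon^2\theta,\quad \ell+v^*\tau=s^*+Ad\varepsilon^4g,\quad r=\Omega/\varepsilon^2,$$

where $u$ is $2K$-periodic with zero mean. Note that $\ell+v^*\tau$ is the mean spacing. Until the end of Section IV-A, constants are uniform in $\mu$ near $\mu_0$ unless stated otherwise.

**Lemma 3.** *For $\mu$ near $\mu_0$ with $\Omega>0$, there is a smooth ripple of this form with $(u,\theta,g)=(u_0,\theta_0,g_0)+O(\varepsilon)$ in $H^{10}\times\mathbb R^2$. Moreover, $r\to r_0$ as $\mu\to\mu_0$.*

*Proof.* Let $\varepsilon$ vary so that $r\in[r_0/2,2r_0]$. The wave equation is $\mathcal F=0$, where

$$\alpha_1Ad\varepsilon^4\mathcal F=F\Big(s^*+Ad\varepsilon^4g+\int_0^\tau U(t+y)\,dy,\ U(t+\tau)-U,\ v^*+U\Big)-\dot U.$$

Put $h_1=\alpha_3h/\alpha_1+h^2/2$, so that $1-\alpha_1h_1=\Omega/(2\alpha_1)$. After division by $\alpha_1$, the part of the right side that is linear in $U$ has symbol

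$$\mathfrak m(s)-\frac{\Omega s}{2\alpha_1^2}+\frac{\varphi(s)}{\alpha_1}\int_h^\tau e^{ys}dy,\qquad s\,\mathfrak m(s)=\frac{\varphi(s)}{\alpha_1}e^{hs}-\Big(1+\frac{\alpha_2}{\alpha_1}s+h_1s^2\Big).$$

Here $\mathfrak m(s)=ds^2(1+\alpha_2s/\alpha_1)-h_1^2s^3/2+O(s^4)$.

The deviation of the arguments of $F$ is $(h,0,1)U+(h^2/2,h,0)\dot U+O(\varepsilon^4)$. Differentiate $F(S(v),0,v)=0$ twice, and $1-\alpha_1h_1=\Omega/(2\alpha_1)$ once, along the equilibrium curve. This identifies the quadratic terms as

$$-\tfrac12\alpha_1h_vU^2-\big(\alpha_2h_v+\Omega_v/(2\alpha_1)\big)U\dot U+O(\varepsilon^6).$$

With $\mathcal F_0=u''-3u^2-\theta u+g$, we conclude that

$$\mathcal F=\Big(1+\varepsilon\frac{\alpha_2}{\alpha_1}\partial_x\Big)\mathcal F_0-\varepsilon\kappa\,(ru'+u'''-6\sigma uu')+O(\varepsilon^2)\tag{13}$$

in $L^2$, on bounded sets of $H^{10}\times\mathbb R^2$.

At $s=j\omega$, the squared moduli of the two terms in $s\mathfrak m(s)$ differ by $h_1^2\omega^4$. With the expansion at zero, this gives $|\mathfrak m(j\omega)|\ge c\omega^2/(1+|\omega|)$. Let $\mathcal M_\varepsilon$ multiply each nonzero frequency $k$ by $\mathfrak m(j\varepsilon k)/(d\varepsilon^2)$ and leave constants fixed. Define $\mathcal M_0$ in the same way with $-k^2$. Then $\mathcal M_\varepsilon^{-1}-\mathcal M_0^{-1}=O(\varepsilon)$ from $H^9$ to $H^{10}$.

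The map $\mathcal F-\mathcal M_\varepsilon u$ is built from shifts, averages, smooth compositions and at most one factor $\varepsilon\partial_x$. As a $C^1$ map into $H^9$, it equals $-3u^2-\theta u+g+O(\varepsilon)$. Consequently,

$$(u,\theta,g,\eta)\longmapsto\mathcal M_\varepsilon^{-1}(\mathcal F-\eta u_0')\in H^{10}$$

is $O(\varepsilon)$-close in $C^1$ to $\mathcal M_0^{-1}(\mathcal F_0-\eta u_0')$.

The derivative of the limit map at $(u_0,\theta_0,g_0,0)$ is Fredholm, and we claim that it is onto. Otherwise there is a periodic $f\ne0$, orthogonal to $1,u_0,u_0'$, with $\mathcal Hf$ constant. This constant equals $\langle f\,\mathcal H1\rangle=0$. The odd solutions of $\mathcal Hf=0$ are multiples of $u_0'$, so $f$ is even. By Sturm separation, $f$ has exactly one zero $x_0$ in $(0,K)$. Since $u_0$ is strictly monotone there, $\langle f\,(u_0-u_0(x_0))\rangle\ne0$, a contradiction.

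Restrict the unknowns to a complement of the kernel. The contraction principle gives a solution of $\mathcal F=\eta u_0'$ at distance $O(\varepsilon)$, continuous in $\varepsilon$. We have $\langle\mathcal F_0u'\rangle=0$ and $\mathcal F_0=O(\varepsilon)$. Hence (9) and (13) give

$$\eta\langle u_0'u'\rangle=-\varepsilon\kappa\langle u_0'^2\rangle\,(r-r_0+o(1))\qquad(\mu\to\mu_0).$$

The intermediate value theorem yields $\eta=0$ for some $r=r_0+o(1)$. Smoothness follows by differentiating the wave equation. ∎

## IV. String Stability of the Ripple

About the ripple, the transfer function $G$ is replaced by a time-periodic operator. We locate its spectrum, bound its powers, and then treat the nonlinear system.

### A. Vehicle-to-Vehicle Transfer Operator

Let $a_1,a_2,a_3$ be $F_s$, $F_{\dot s}-F_v$ and $F_{\dot s}$ evaluated along the ripple, and put $\tilde a_l=a_l-\alpha_l=O(\varepsilon^2)$. The linearized equation for the shifted errors $q_i(t)=e_i(t+i\tau)$ is $\Gamma q_i=\Phi q_{i-1}$, where

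$$\Gamma=\partial_t^2+a_2\partial_t+a_1,\qquad\Phi=(a_3\partial_t+a_1)e^{\tau\partial_t}.$$

A Neumann series about $\gamma(\partial_t)$ shows that $\Gamma$ has a bounded causal inverse that gains two derivatives. Put $\mathcal G=\Gamma^{-1}\Phi$. Invariance under shifts of position and time gives $\mathcal G1=1$ and $\mathcal GU=U$. In the variable $x$, the operator $\mathcal G$ restricts to a compact operator $\mathcal G_\xi$ on $H^2_\xi$.

**Lemma 4.** *For each $\mu$ sufficiently close to $\mu_0$ with $\Omega>0$, the following statements hold.*

1. *The spectrum of $\mathcal G_\xi$ lies in the open unit disc, except for the eigenvalue $1$ at $\xi=0$. Its generalized eigenspace is $\operatorname{span}\{1,U\}$.*
2. *Near $\xi=0$, this eigenvalue splits into analytic branches $z_\pm(\xi)$ with analytic rank-one projections $\Pi_\pm(\xi)$. They satisfy $z_\pm=\exp(j\beta_\pm\xi+O(\xi^2))$ with $\beta_\pm$ real, and $|z_\pm|\le e^{-c\xi^2}$. Here the constants depend on $\mu$.*

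*Proof.* Write $\mathcal G=1+d\varepsilon^3\mathcal L$ and $z=1+d\varepsilon^3\lambda$. Unmarked norms are $L^2$ norms over one period. We have $(\Phi-\Gamma)\phi=\alpha_1d\varepsilon^3D_u\mathcal F[\phi']$ and $\Gamma=\alpha_1+\varepsilon\alpha_2\partial_x+O(\varepsilon^2)$. The Taylor expansions behind (13) therefore give

$$\mathcal L\phi=\phi'''-(6u+\theta)\phi'-\varepsilon\kappa\big(r\phi''+\phi''''-6\sigma(u\phi')'\big)+O(\varepsilon^2\|\phi\|_{H^8}).\tag{14}$$

To control high frequencies, split $\mathcal L=\Lambda+\mathcal K$. Here $\Lambda$ is the multiplier $\Lambda(k)=(G(j\varepsilon k)e^{j\varepsilon\tau k}-1)/(d\varepsilon^3)$, and

$$d\varepsilon^3\mathcal K=\Gamma^{-1}\big[\tilde a_1(1-G(\partial_t))+\tilde a_3\partial_t-\tilde a_2\partial_tG(\partial_t)\big]e^{\tau\partial_t}.$$

Let $J=\gamma(\varepsilon\partial_x)/\alpha_1$, so that $|J(k)|\asymp1+\varepsilon^2k^2$. Since $1-G(s)=hs+O(s^2)$, the last formula gives

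$$\|J\mathcal K\phi\|_{H^l}\le C\|\phi'\|_{H^l}\quad(l\le8),\tag{15}$$

$$\|J\mathcal K\phi+6u_0\phi'\|+\|\mathcal K\phi+6u_0\phi'\|\le C\varepsilon\|\phi\|_{H^2}.\tag{16}$$

Put $\rho(k)=\min\{|k|,1/\varepsilon\}$ and fix a small $\omega_0>0$. Taylor expansion and (2) give

$$\begin{aligned}
&\Lambda=-jk^3-j\theta k+O(\varepsilon(k^2+k^4))&&(|\varepsilon k|\le\omega_0),\\
&|\Lambda|\asymp\varepsilon^{-3}&&(|\varepsilon k|\ge\omega_0),\\
&|\operatorname{Re}\Lambda|\le C\varepsilon(1+\rho^4)&&(\text{all }k),\\
&\operatorname{Re}\Lambda\le\frac{|G(j\varepsilon k)|-1}{d\varepsilon^3}\le-c\varepsilon\rho^4&&(k^2\ge2r).
\end{aligned}\tag{17}$$

In Cases 1 and 2, we take a sequence $\mu\to\mu_0$ with eigenpairs $(\lambda,\phi)$ such that $\|\phi\|=1$ and $|z|\ge1$. In particular,

$$\operatorname{Re}\lambda\ge-d\varepsilon^3|\lambda|^2/2.\tag{18}$$

*Case 1: $|\lambda|\to\infty$.* By (15), $\|J(\lambda-\Lambda)\phi\|\le C\|\phi'\|$. Hence some frequency $k_0$ satisfies $|\lambda-\Lambda(k_0)|\le C\rho(k_0)$, and necessarily $|k_0|\to\infty$. Since $|z|\ge1$, (17) also gives $|\lambda-\Lambda(k_0)|\ge c\varepsilon\rho(k_0)^4$. Thus

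$$|k_0|\le C\varepsilon^{-1/3},\qquad\lambda=-jk_0^3(1+o(1)).$$

Let $\phi_{\rm o}$ contain the frequencies with $k/k_0\notin[1/2,2]$. On these frequencies, $|J(\lambda-\Lambda)|\ge c\varpi$, where

$$\varpi=|k_0|^3+\rho k^2\ge c|k_0|(k_0^2+k^2).$$

Absorbing $\|\phi_{\rm o}'\|$, we get $\|\varpi\phi_{\rm o}\|\le C|k_0|$. It follows that

$$\|\phi_{\rm o}\|\le Ck_0^{-2},\qquad\|\phi_{\rm o}''\|\le C,\qquad\sum_k|k|\rho^4|(\phi_{\rm o})_k|^2\le C|k_0|.$$

Pair the eigenvalue equation with $-j\phi'/k_0$ and take real parts. The term $u_0\phi'$ contributes nothing, so (16) and (17) give

$$\operatorname{Re}\lambda\sum_k\frac k{k_0}|\phi_k|^2=\sum_k\frac k{k_0}\operatorname{Re}\Lambda(k)\,|\phi_k|^2+O(\varepsilon k_0^2)\le-c\varepsilon k_0^4.$$

The sum on the left lies in $[1/3,3]$. This contradicts (18), because $\varepsilon k_0\to0$.

*Case 2: $\lambda\to\lambda_0$ and $\xi\to\xi_0$.* For large $|k|$, we have $|J(\lambda-\Lambda)|\ge ck^2$. By (15), interpolation and induction, $\phi$ is bounded in $H^{10}$. By (14), a subsequence converges in $H^8$ to an eigenfunction of $\mathcal L_0$.

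Suppose that $\lambda_0\ne0$. By Lemma 1, the limit is a multiple of some $\phi_E$. Multiply (14) by $\bar\phi'$, average, and take imaginary parts. The first two terms drop out exactly, leaving

$$\operatorname{Re}\lambda\,\langle I_0\rangle=\varepsilon\kappa\langle(r-6\sigma u)I_1-I_2\rangle+O(\varepsilon^2).$$

By Lemma 2,

$$\operatorname{Re}\lambda/(\varepsilon\kappa)\longrightarrow\mathcal R(E)<0,\tag{19}$$

which contradicts (18). Hence $\lambda_0=0$, and $\xi_0=0$ by Lemma 1. Note that the derivation of (19) did not use $|z|\ge1$.

*Case 3: $(\lambda,\xi)$ lies in a small fixed neighborhood of zero.* We first compare resolvents. For a large fixed $\lambda_*>0$, put $\mathcal S_\varepsilon=(\lambda_*-\Lambda)^{-1}$ and $\mathcal S_0=(\lambda_*+jk^3+j\theta_0k)^{-1}$. By (17), $|\lambda_*-\Lambda|\ge c(\lambda_*+\rho^3)$, and

$$(1+k^2)|\mathcal S_\varepsilon/J|\le C\lambda_*^{-1/3},\qquad|\mathcal S_\varepsilon-\mathcal S_0|+(1+|k|)\,|\mathcal S_\varepsilon/J-\mathcal S_0|\le C\varepsilon.$$

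These bounds, and (15)–(16), persist for small complex $\xi$; for the multipliers, use $|\Lambda'(k)|\le C(1+\rho^2)$ on a strip. The Neumann series for $(1-\mathcal S_\varepsilon\mathcal K)^{-1}\mathcal S_\varepsilon$ now gives

$$(\lambda_*-\mathcal L)^{-1}-(\lambda_*-\mathcal L_0)^{-1}=O(\varepsilon)\quad\text{on }H^2_\xi,$$

analytically in $\xi$. By Lemma 1, the small eigenvalues of $\mathcal L$ are therefore the roots of a monic cubic $\Delta_\varepsilon(\lambda,\xi)$. Its coefficients are analytic in $\xi$ and lie within $O(\varepsilon)$ of those of $\Delta_0=\prod_l(\lambda-j\xi\beta_l(\xi))$.

At $\xi=0$, both $\mathcal L$ and $\mathcal L_0$ have kernels of dimension at least two. Both cubics thus vanish to second order at $(0,0)$, and

$$\Delta_\varepsilon-\Delta_0=\varepsilon\big(d_1\lambda^2+j\xi d_2\lambda+(j\xi)^2d_3\big),$$

with uniformly bounded analytic functions $d_l(\xi)$. They are real at $\xi=0$, because the operators are real. Partial fractions give

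$$\frac{\Delta_\varepsilon}{\Delta_0}=1+\sum_{l=1}^3\frac{\varepsilon\,n_l(\xi)}{\lambda-j\xi\beta_l(\xi)},\tag{20}$$

where the $n_l$ are also analytic, uniformly bounded, and real at zero.

For fixed real $\xi\ne0$, the roots are $j\xi\beta_l-\varepsilon n_l+O(\varepsilon^2)$. By (19), $\operatorname{Re}n_l/\kappa\to-\mathcal R(E_l)$. Lemma 2 keeps this limit away from zero as $\xi\to0$. By equicontinuity, for all small real $\xi$ and all $\mu$ near $\mu_0$,

$$\operatorname{Re}n_l\ge c,\qquad|\operatorname{Im}n_l|\le C|\xi|.$$

We claim that, for small real $\xi\ne0$, every root satisfies

$$\operatorname{Re}\lambda<-\varepsilon(\xi^2+|\lambda|^2).\tag{21}$$

No root equals $j\xi\beta_l$, since $n_l\neq0$. Put $y_l=\varepsilon/(\lambda-j\xi\beta_l)$, so that $1+\sum n_ly_l=0$. The $\beta_l$ are separated, so at least two of the $|y_l|$ are $O(\varepsilon/|\xi|)$. The equation bounds the third by $C(1+\varepsilon/|\xi|)$. Hence $|y_l|(|\xi|+|\lambda|)\le C(|\xi|+\varepsilon)$ for all $l$.

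If (21) failed, then $\operatorname{Re}y_l=|y_l|^2\operatorname{Re}\lambda/\varepsilon\ge-C(|\xi|+\varepsilon)^2$. The real part of $1+\sum n_ly_l=0$ would give $1\le C(|\xi|+\varepsilon)$, which is false. This proves (21), and consequently $|z|^2\le1-2d\varepsilon^4\xi^2$.

At $\xi=0$, we have $\Delta_\varepsilon=\lambda^2(\lambda+\varepsilon\sum n_l(0))$, and the nonzero root gives $0<z<1$. Together with Cases 1 and 2, this proves 1).

Now fix $\mu$. On the two-dimensional spectral subspace continuing its kernel, $\mathcal L$ has the form $j\xi\mathcal B(\xi)$ with $\mathcal B$ analytic. By (20), the eigenvalues of $\mathcal B(0)$ solve $\sum n_l(0)/(\beta-\beta_l(0))=0$. They interlace the $\beta_l(0)$, so they are real and distinct. Thus $\mathcal B$ is analytically diagonalizable near zero, and 2) follows. ∎

### B. Head-to-Tail Estimates

From now on $\mu$ is fixed, and constants may depend on it. We return to the time $t\in\mathbb R$, rescale $\xi$ and $\beta_\pm$ accordingly, and write $\|\cdot\|$ for the $Y^2$ norm.

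Choose a real even Schwartz function $\varrho$ whose Fourier transform equals one near zero and is supported in $(-\pi/T,\pi/T)$. To each $q$ we associate a time shift $\psi$, a position shift $\chi$ and a remainder $\zeta$:

$$\psi=-\frac{\varrho*(Uq)}{\langle U^2\rangle},\qquad\chi=\varrho*q+v^*\psi,\qquad\zeta=q-\chi+\dot P\psi.\tag{22}$$

The maps $q\mapsto\psi$ and $q\mapsto\chi$ are bounded from $Y^0$ to $Y^3$. Put

$$\mathcal Dq=\big(\dot\psi,\ \dot\chi,\ \zeta,\ (\mathcal G-1)q\big),\qquad[q]=\|\mathcal Dq\|.$$

The operator $\mathcal D$ is bounded on $Y^2$, commutes with the shift by $T$, and annihilates $1$ and $U$.

**Lemma 5.** *For both choices of $Y$,*

$$\|\mathcal G^nq\|\le C\|q\|,\qquad[\mathcal G^nq]\le C(1+n)^{-1/2}\|q\|.$$

*For $Y^l=H^l$, we also have $\sum_{n\ge0}[\mathcal G^nq]^2\le C\|q\|^2$.*

*Proof.* Let $\varsigma$ be a smooth cutoff with small support that equals one near $\xi=0$. Lemma 4 and Cauchy's formula give

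$$\mathcal G_\xi^n=\varsigma(\xi)\sum_\pm z_\pm(\xi)^n\,\Pi_\pm(\xi)+O(e^{-cn}),$$

and the remainder bound also holds for two $\xi$-derivatives. Moreover, $\mathcal D\,\Pi_\pm(\xi)=O(\xi)$. Parseval's identity for the Bloch transform gives all three $H^2$ estimates, using $|\xi|e^{-cn\xi^2}\le C(1+n)^{-1/2}$ and $\sum_n\xi^2e^{-cn\xi^2}\le C$.

For $H^2_{\rm ul}$, first let $q$ be supported in $[-T,T]$ and let $n\ge1$. By Bloch inversion, the restriction of $\mathcal G^nq$ to $[kT,(k+1)T]$ is the $k$th Fourier coefficient of a smooth periodic function of $\xi$ with values in $H^2(0,T)$. For $l\le2$,

$$|\partial_\xi^l(e^{-jn\beta_\pm\xi}z_\pm^n)|\le Cn^{l/2}e^{-cn\xi^2}.$$

Estimating directly, and after two integrations by parts, bounds this coefficient by

$$C\|q\|\Big(\sum_\pm\frac{n^{-1/2}}{1+(kT+n\beta_\pm)^2/n}+\frac{e^{-cn}}{1+k^2}\Big).$$

The sum over $k$ is at most $C\|q\|$. For $\mathcal D\mathcal G^nq$, the factor $O(\xi)$ gives an additional $n^{-1/2}$. A smooth partition of unity, formed by $T$-translates, extends both bounds to all $q\in H^2_{\rm ul}$. ∎

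### C. Nonlinear String Stability

*Proof of Theorem 1.* Lemma 3 gives the ripple and its stated size. It remains to prove 1) and 2).

*Step 1: one vehicle.* Extend each $e_i$ to $t<0$ as $e_i(0)+t\dot e_i(0)$ times a cutoff that equals one near zero and vanishes for $t\le-1$. Define $w_i$ for $t<0$ by (1). On the whole line, $\|e_0\|\le C\delta_0$ and $\|w_i\|_{Y^0}\le C(\delta_{i-1}+\delta_i)$.

Since $\Gamma^{-1}$ is bounded and causal, the contraction principle shows that $e_i$ exists for all time and

$$\|e_i\|\le C(\|e_{i-1}\|+\|w_i\|_{Y^0}),\tag{23}$$

whenever the right side is small.

*Step 2: change of time.* Put $\hat e_i(t)=e_i(t+i\tau)$ and $\hat p_i=P+\hat e_i$. We look for $q_i$ whose components (22) satisfy

$$\hat p_i(t+\psi_i(t))=P(t)+\chi_i(t)+\zeta_i(t).\tag{24}$$

This is equivalent to

$$q_i=\hat e_i(\cdot+\psi_i)+P(\cdot+\psi_i)-P-\dot P\psi_i.$$

Substitution into the first formula of (22) gives a fixed-point equation for $\psi_i$. It is a contraction on a ball of radius $C\|e_i\|$ in $Y^3$, because the right side above has a small Lipschitz constant into $Y^0$. Thus $q_i$ exists when $e_i$ is small, and $\|q_i\|\asymp\|e_i\|$.

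*Step 3: the nonlinear terms.* Let a superscript $+$ denote evaluation at $t+\tau$. Put

$$\eta_i=[q_i]+[q_{i-1}]+\|q_i-q_{i-1}\|,\qquad y_i=\chi_i+\zeta_i=q_i+\dot P\psi_i.$$

At the shifted time $t+\psi_i(t)$, vehicle $i$ has velocity $\dot P+V_i$ and acceleration $(\ddot P+\dot V_i)/(1+\dot\psi_i)$, where

$$V_i=\frac{\dot y_i-\dot P\dot\psi_i}{1+\dot\psi_i}.$$

Its predecessor is described by (24) at $t'=t+\tau+\vartheta$, where $\vartheta=\psi_i(t)-\psi_{i-1}(t')$. The spacing is $\ell+P(t')-P(t)+y_{i-1}(t')-y_i(t)$, and the predecessor's velocity is $\dot P(t')+V_{i-1}(t')$.

The functions $\psi_i-\psi_{i-1}^+$ and $y_{i-1}^+-y_i$ are $O(\eta_i)$ in $Y^1$. The same holds for $\dot\psi$, $\dot y$ and $V$ of both vehicles. All are therefore $O(\eta_i)$ in $L^\infty$ as well. Consequently $\|\vartheta\|_\infty\le C\eta_i$, and $\vartheta=\psi_i-\psi_{i-1}^++O(\eta_i^2)$ in $Y^0$. The inequality

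$$\|f(\cdot+\vartheta)-f\|_{Y^0}\le C\|\vartheta\|_\infty\|\dot f\|_{Y^0}$$

allows us to replace $t'$ by $t+\tau$ in $y_{i-1}$ and $V_{i-1}$, with error $O(\eta_i^2)$.

Hence, up to $O(\eta_i^2)$ in $Y^0$, the deviations of spacing, predecessor velocity, velocity and acceleration from their ripple values at $t$ are

$$q_{i-1}^+-q_i+\psi_i(\dot P^+-\dot P),\qquad\dot q_{i-1}^++\psi_i\ddot P^+,\qquad\dot q_i+\psi_i\ddot P,\qquad\ddot q_i+\psi_iP^{(3)}.$$

The first three deviations are $O(\eta_i)$ in $Y^0\cap L^\infty$, so the Taylor remainder of $F$ is also $O(\eta_i^2)$. In (1), the terms containing $\psi_i$ cancel by the time derivative of the wave equation. Applying $\Gamma^{-1}$ gives

$$q_i=\mathcal Gq_{i-1}+f_i,\qquad\|f_i\|\le C(\|w_i\|_{Y^0}+\eta_i^2).$$

Since $q_i-q_{i-1}=(\mathcal G-1)q_{i-1}+f_i$, we have $\eta_i\le C([q_{i-1}]+\|f_i\|)$. By (23), $f_i$ is small whenever $q_{i-1}$ and $w_i$ are small. Absorbing its square yields

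$$\|f_i\|\le C\big(\|w_i\|_{Y^0}+[q_{i-1}]^2\big).\tag{25}$$

*Step 4: induction along the string.* We use $q_n=\mathcal G^nq_0+\sum_{i=1}^n\mathcal G^{n-i}f_i$.

For 1), let $\delta$ be the sum of the $\delta_i$ over the string, and put

$$D_n=\max_{i\le n}\|q_i\|+\Big(\sum_{i\le n}[q_i]^2\Big)^{1/2}.$$

Lemma 5, Minkowski's inequality and (25) give $D_0\le C_1\delta$ and $D_n\le C_1(\delta+D_{n-1}^2)$, as long as $D_{n-1}$ is small. For small $\delta$, induction gives $D_n\le2C_1\delta$ for every $n$.

For 2), let $\delta=\max_{i\le n}\delta_i$, and write (25) as $\|f_i\|\le C_2(\delta+[q_{i-1}]^2)$. Suppose that $\|f_i\|\le2C_2\delta$ for all $i<k$, where $k\le n$. Lemma 5 gives

$$\|q_{k-1}\|\le C_3k\delta,\qquad[q_{k-1}]\le C_3\sqrt k\,\delta.$$

If $n\delta$ is small, (25) applies and gives $\|f_k\|\le C_2\delta(1+C_3^2k\delta)\le2C_2\delta$. This closes the induction, and $\|q_n\|\le Cn\delta$.

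Since $\|e_i\|\asymp\|q_i\|$, Theorem 1 is proved. ∎

### D. Case Study at the Onset of Instability

The inequality in (4) is automatic when instability first appears inside a range of speeds.

**Corollary 1.** *Let a family of laws $F_a$ satisfy the assumptions of Section II-A along a smooth equilibrium curve over a compact speed interval $I$. At $a=a_c$, suppose that $\Omega\le0$ on $I$, that $\Omega<0$ at the endpoints, and that $h_v\neq0$ wherever $\Omega=0$. Then, for all $a$ sufficiently close to $a_c$, the conclusions of Theorem 1 hold at every string-unstable speed in $I$.*

*Proof.* At $a=a_c$, every zero of $\Omega$ is an interior maximum, so $\sigma=0$ there. Apply Theorem 1 with $\mu=(a,v^*)$ at each zero. By compactness, finitely many of the resulting neighborhoods contain all unstable speeds when $a$ is close to $a_c$. ∎

*Special Case 1: the intelligent driver model [20].* Here

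$$F=a\Big[1-\Big(\frac v{v_{\max}}\Big)^4-\frac1{s^2}\Big(s_{\rm st}+vT_{\rm h}-\frac{v\dot s}{2\sqrt{aa_{\rm d}}}\Big)^2\Big],$$

with positive parameters. Assume $s_{\rm st}<a_{\rm d}T_{\rm h}^2$. This holds, for example, for $s_{\rm st}=2$ m, $a_{\rm d}=1.5$ m/s² and $T_{\rm h}=1.5$ s.

Put $L=s_{\rm st}+vT_{\rm h}$, $Z=\sqrt{1-(v/v_{\max})^4}$ and $B=4v^3/v_{\max}^4+2T_{\rm h}Z^2/L$. Then $S=L/Z$ satisfies $h_v=S''>0$ on $(0,v_{\max})$, and

$$\Omega/a=4Z^3/L-aB^2-2\sqrt{a/a_{\rm d}}\;BvZ^2/L.$$

This expression decreases strictly in $a$. Its zero $a(v)$ is continuous on $[0,v_{\max}]$, with $a(0)=s_{\rm st}/T_{\rm h}^2$ and $a(v_{\max})=0$. At $a=a(0)$,

$$\Omega L^2/(4a)=vT_{\rm h}\big(1-\sqrt{a(0)/a_{\rm d}}\big)+O(v^3),$$

which is positive for small $v>0$. So $a_c=\max_va(v)$ is attained only at interior speeds. For $a$ slightly below $a_c$, unstable speeds exist, and they all lie in a fixed compact subinterval. Corollary 1 gives a string-stable ripple at each of them.

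*Special Case 2: the optimal velocity–follow-the-leader model.* Let $F=\alpha(V(s)-v)+\beta\dot s/s^2$ with $\beta>0$, where $V$ is the cosine-shaped desired velocity of [1] on $[s_{\rm st},s_{\rm go}]$. Then

$$\Omega=2\alpha\big(V'(s)-\beta/s^2-\alpha/2\big).$$

Instability is possible exactly when $\alpha_c=2\max_s(V'-\beta/s^2)>0$. In that case every maximizer is interior and satisfies $V''=-2\beta/s^3\ne0$. Since $h=1/V'$, we have $h_v\neq0$ there. Corollary 1 applies for all $\alpha$ slightly below $\alpha_c$.

**Remark 2.** Theorem 1 does not cover the optimal velocity model with a constant relative-velocity gain $\beta$, which is used in the simulations of [1]. At its thresholds with $h_v\neq0$, one finds $\sigma=2(\alpha+3\beta)/(3\alpha+6\beta)\ge2/3$. We make no claim about ripples for that model.

**Remark 3.** Since $u_0$ and $u_0'$ never vanish together, the ripple does not visit the equilibrium point. We may therefore alter $F$ in a small ball around that point, giving it any coefficients $\alpha_1,\alpha_2,\alpha_3$, and the ripple remains string stable. No test based only on the linearization at the equilibrium can rule out ripple leading.

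## V. Conclusions

For identical drivers slightly beyond a threshold satisfying (4), one CAV can lead a string of any length with a uniformly bounded response to small summable perturbations. No controller achieves this about uniform flow. The CAV keeps the same mean speed and adds a periodic ripple whose amplitude is proportional to $\Omega$. Small persistent disturbances then accumulate at most linearly, over a number of followers inversely proportional to their size.

The result is local: the string must start near the ripple, and we have not estimated how the constants deteriorate as $\Omega\to0$. Open questions include steering a long string from uniform flow onto the ripple, using measurements from the followers to tune it, and treating reaction delays and strongly unstable drivers.
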